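# Information Distance With Several Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a multiset of $n$ strings can be computed from each of its members by some program of $k$ bits. Vitányi showed that a single program for all members needs $k+\log n$ bits in the worst case. We ask what remains of the excess $\log n$ when $L$ programs may divide the members among themselves. We determine the worst case for all $k,n,L$, up to additive terms $O(\log(k+L+\log n))$ in $k$ and in the program length. If the string lengths are bounded by a sufficiently large polynomial in $k+L+\log n$, the excess is given by an explicit formula. It equals $(\log n)/3$ for two programs, and $(\log n)/(2^L-1)$ whenever $k\ge(\log n)/4$. If the lengths are unrestricted, the excess is $(\log n)/L$.

*Index Terms:* Information distance, multiset, Kolmogorov complexity, uniform and nonuniform descriptions, online labeling.

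## I. Introduction

A collection of objects is homogeneous if little information is needed to recover all of it from any one member. This can be measured in two ways. Each member may have a program of its own, or one program may have to serve them all. The second measure is the information distance, and for $n$ objects it can exceed the first by $\log n$ bits. For large collections this is a leading term, since $\log n$ can be comparable to the length of the objects. We study the range between one program and $n$ programs. How much does a second program save, and how many programs make the excess disappear?

Strings are finite and binary, and logarithms have base 2. The cardinality of a multiset counts repetitions. We fix a universal machine $U$ such that for every partial computable $V$ there is a string $r$ with $U(rp,y)=V(p,y)$ for all $p,y$. The plain conditional complexity $C(x|y)$ is the least $|p|$ with $U(p,y)=x$. Finite objects are identified with their encodings, and $\langle\cdot,\cdot\rangle$ is a computable pairing. For a multiset $X$ of cardinality $n$ we write
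$$E(X)=\max_{x\in X}C(X|\langle x,n\rangle).$$
Constants in $O(\cdot)$ depend only on $U$ and the encodings.

We use two Chernoff bounds [10, Ch. 4]. If $Z$ is a sum of independent 0/1 variables and has mean $\mu$, then
$$\Pr[Z<\mu/2]\le e^{-\mu/8},\qquad \Pr[Z\ge z]\le 2^{-z}\ \text{ for } z\ge6\mu. \tag{1.1}$$

### A. Related Work

Information distance was introduced for pairs in [5] and extended to many strings in [9], [16]. The closest work is Vitányi's [17]. There $ID(X)$ is the length of a shortest $p$ with $U(p,\langle x,n\rangle)=X$ for all $x\in X$. Greedy labeling gives $ID(X)\le E(X)+\log n+O(1)$, and a family built from a projective plane shows that $\log n$ is needed. Bauwens [4] proved a prefix version with error $O(\log n)$, for strings of equal length when the conditional complexity is large enough. Muchnik [11] separated the uniform and nonuniform complexity of mapping a set of conditions to one string. These results concern either one common program or one program per member. We know of no earlier study of the range between them.

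Several of our techniques are borrowed. Games are a standard method in Kolmogorov complexity [12]. Our upper bound combines the doubly exponential decay of multilevel hashing [6] (see also [2]), an exponential potential [15], and the halving layers of online matching [13]. Subclaim 2.7 is an entropy form of the local repetition lemma of Feige, Koren and Tennenholtz [8]; see also Drucker [7]. Section III uses the many-copies argument from online edge coloring [3] and the two-choice assignment behind cuckoo hashing [14].

### B. Results

For a multiset $X$ of cardinality $n$ define
$$ID_L(X)=\min\Big\{\max_{1\le i\le L}|p_i| \;:\; \forall x\in X\ \exists i\ \ U(p_i,\langle x,n\rangle)=X\Big\}. \tag{1.2}$$
Then $ID(X)=ID_1(X)\ge ID_2(X)\ge\dots\ge ID_n(X)=E(X)$.

A second program can help a great deal. For $0\le i\le n$ let $X_i$ consist of the $n$ unordered pairs $\{i,j\}$ with $0\le j\le n$, $j\ne i$. Any two of these sets intersect, so they need different programs, and $ID(X_i)\ge\log n-O(1)$ for some $i$. Yet $ID_2(X_i)=O(1)$: one program takes $i$ to be the smaller element of the pair, and the other takes the larger.

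Throughout, $k\ge0$, $n\ge2$ and $L\ge1$ are integers, and
$$\sigma=k+L+\lceil\log n\rceil,\qquad 
\Delta=\Delta_L(k,n)=\max_{1\le r\le L}\ \frac{\log n-\binom r2k}{(r+1)2^{L-r}-1+\binom r2}. \tag{1.3}$$

Theorem 2.1 shows that the worst case of $ID_L$ at $E(X)\approx k$ is $k+\Delta$, when lengths are bounded by a sufficiently large polynomial in $\sigma$. Theorem 3.1 shows that it is $k+(\log n)/L$ when lengths are unrestricted. This distinction does not arise for one program. Theorem 3.2 shows that for $L=2$ and $n\le4^k$, an explicit family with each string in at most $2^k$ sets exhibits no more than logarithmic excess. So the lower-bound method of [17] does not extend.

Our lower bounds have precision $O(\log\sigma)$. They are informative when $\log n$ is large compared with $\log k$, and for $L=1$ they are less precise than [17]. We leave open how the worst case changes between polynomial and unrestricted lengths.

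## II. The Expression for Several Programs

**Theorem 2.1.**

(i) *Every multiset $X$ of $n$ strings of length at most $\ell$ with $E(X)\le k$ satisfies*
$$ID_L(X)\le k+\Delta+O(\log(\sigma+\ell)).$$

(ii) *There is a set $X$ of $n$ strings of length $O(\sigma^5)$ with $E(X)\le k+O(\log\sigma)$ and*
$$ID_L(X)\ge k+\Delta-O(\log\sigma).$$

**Proof.** Both parts use a game $\Gamma(N,D,n,q)$ with $N$ vertices and $q$ labels. In each round Builder presents a set of at most $n$ vertices. She may present no vertex more than $D$ times in total. Labeler must then give one label to each presented vertex, so that

- no vertex receives a label it already holds, and
- at most $L$ different labels are used in the round.

Vertices keep all their labels. Builder wins if Labeler cannot answer. Rounds with the empty set change nothing, and there are at most $ND$ other rounds. Hence one player has a winning strategy, and it can be found by exhaustive search.

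**Example 2.2.** The following heuristic explains the number $2^L-1$. Give Labeler $L$ disjoint palettes of $D/\delta$ labels each. He draws one label from each palette, and every presented vertex takes the first that it does not hold. A vertex passes the first palette with probability at most $\delta$. It therefore collects only about $\delta D$ labels of the second palette, and passes both with probability about $\delta\cdot\delta^2$. It passes three with probability about $\delta^3\cdot\delta^4$, and so on. This suggests that $n\approx\delta^{-(2^L-1)}$. The pattern changes once the expected number of labels that a vertex holds from a palette drops below one, which accounts for the other terms in (1.3). ◇

For real $d\ge0$ define
$$g_0=0,\quad g_{i+1}=g_i+d+\min\{g_i,k\},\quad \varepsilon_i=2^{-g_i},\quad G(d)=\sum_{i=0}^{L-1}(d+g_i).$$
The $\varepsilon_i$ are nonincreasing. Taking logarithms verifies
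$$\varepsilon_{i+1}=\varepsilon_i\max\{1,2^k\varepsilon_i\}\,2^{-k-d}, \tag{2.1}$$
$$2^{-G(d)}=\varepsilon_L\prod_{i=0}^{L-1}\min\{1,2^k\varepsilon_i\}. \tag{2.2}$$

**Claim 2.3.** *We have $G(\Delta)=\log n$, and $G(d')-G(d)\ge L(d'-d)$ for $d'\ge d\ge0$.*

*Proof.* Each $g_i$ is nondecreasing in $d$, which gives the inequality.

For $0\le j\le L$, replace $\min\{g_i,k\}$ in the recursion by $g_i$ when $i<j$ and by $k$ when $i\ge j$. This can only increase the terms. It leaves $g_0,\dots,g_L$ unchanged if $j$ is the first index with $g_j\ge k$, or if $j=L$ and there is no such index up to $L$. With $r=L-j$, the modified sum is
$$\sum_{i=0}^{j-1}2^id+\sum_{s=0}^{r-1}\big(2^jd+s(d+k)\big)=\Big((r+1)2^{L-r}-1+\tbinom r2\Big)d+\tbinom r2k.$$
So $G(d)$ is the minimum of this expression over $0\le r\le L$. The values for $r=0$ and $r=1$ agree, and (1.3) gives $G(\Delta)=\log n$. □

**Claim 2.4.** *Part (i) holds.*

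*Proof.* Put $N=2^{\ell+1}$, $D=2^{k+1}$, $d=\lceil\Delta+\log(4L)\rceil$ and $h=\lceil\log(NL)\rceil+6$. Labeler has $\ell+k+3$ *layers*. Each layer has $L$ palettes of $h2^{k+d}$ labels, and all palettes are disjoint. A presented set goes to the first layer. Each layer either accepts and labels the set or passes it to the next. We describe one layer.

Let a set $X$ arrive, and let $X^{(i)}$ be the set of its vertices that currently hold a label of palette $i$. Consider a tuple $c=(c_1,\dots,c_L)$ with $c_i$ in palette $i$. Let $R_i(c)$ be the set of vertices of $X$ that already hold all of $c_1,\dots,c_i$, with $R_0(c)=X$. To *use* $c$ is to give $c_i$ to the vertices in $R_{i-1}(c)\setminus R_i(c)$. This is a legal answer if $R_L(c)=\varnothing$. Call $c$ *fair* if
$$|R_i(c)|\le2L\varepsilon_i|X^{(i)}|\qquad(1\le i\le L).$$
The layer accepts $X$ exactly when $2L\varepsilon_L|X^{(L)}|<1$. In that case every fair tuple is a legal answer.

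*Choice of the tuple.* Let $f_i(v)$ count the sets accepted so far for which $v\in R_i(c)$, where $c$ is the tuple used. We maintain
$$\Phi=\sum_v\sum_{i=0}^{L-1}2^{f_i(v)}(1+2\varepsilon_i)^{-f_0(v)}\le NL,$$
which holds initially. Since $f_0(v)\le D$ and $\log(1+2\varepsilon)\le3\varepsilon$, it implies
$$f_i(v)\le\log(NL)+6\cdot2^k\varepsilon_i\le h\max\{1,2^k\varepsilon_i\}.$$
A vertex $v$ holds at most $f_i(v)$ labels of palette $i+1$. So by (2.1) a uniformly random tuple satisfies $\Pr[v\in R_i(c)]\le\varepsilon_i$. For $i\ge1$ we also have $R_i(c)\subseteq X^{(i)}$. By Markov's inequality, at least half of the tuples are fair.

For a uniformly random fair tuple, therefore, $\Pr[v\in R_i(c)]\le2\varepsilon_i$. For $v\in X$, using $c$ divides the term $(v,i)$ of $\Phi$ by $1+2\varepsilon_i$, and also doubles it if $v\in R_i(c)$. Thus the expectation of $\Phi$ does not increase. Labeler uses the first fair tuple that does not increase $\Phi$.

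*Number of sets passed on.* Suppose $y$ sets have reached the layer so far. Let $s_i$ be the sum of their values $|X^{(i)}|$ on arrival, so $s_i\le yn$. For $1\le i<L$, fairness shows that at most $2L\varepsilon_is_i$ vertices have received a label of palette $i+1$. Each is presented at most $D$ times, so $s_{i+1}\le4L\,2^k\varepsilon_is_i$. By induction,
$$s_i\le yn(4L)^{i-1}\prod_{j<i}\min\{1,2^k\varepsilon_j\}.$$
Indeed, if $2^k\varepsilon_i\ge1$ then all minima up to index $i$ equal 1, and $s_{i+1}\le yn$ suffices. Otherwise we use the recursive bound.

Every set passed on has $2L\varepsilon_L|X^{(L)}|\ge1$. By (2.2) and Claim 2.3, the number of such sets is at most
$$2L\varepsilon_Ls_L\le\tfrac12\,y\,(4L)^L\,n\,2^{-G(d)}\le y/2.$$
At most $ND=2^{\ell+k+2}$ nonempty sets are presented, so the last layer passes none. Hence Labeler wins with $q=(\ell+k+3)Lh2^{k+d}$ labels, and $\log q=k+\Delta+O(\log(\sigma+\ell))$.

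*The programs.* Enumerate without repetition the multisets $X$ of $n$ strings of length at most $\ell$ with $E(X)\le k$, and present their underlying sets. Each string occurs in fewer than $D$ of them. A program consists of a self-delimiting description of $k,\ell,L,d$ and a label. On input $\langle x,n\rangle$ it replays the game and outputs the multiset in whose round $x$ receives that label. The at most $L$ labels used for $X$ give the required programs. □

For the lower bound we first turn a win for Builder into a set of strings.

**Claim 2.5.**

(a) *If Builder wins $\Gamma(N,2^a,n-1,2^{m+1}-1)$, then there is a set $X$ of $n$ strings of length at most $a+\log(Nn)+2$ with $E(X)\le a+O(\log(a+m+L+1))$ and $ID_L(X)>m$.*

(b) *There is a set $X$ of $n$ strings of length $O(\sigma)$ with $E(X)\le k+O(1)$ and $ID_L(X)\ge k$.*

*Proof.* (a) From $a,m,L,n$ compute the least such $N$ and a winning strategy without empty rounds. Identify the vertices with $N$ strings, and keep $N2^an$ further strings in reserve. All these fit within the stated length. The labels are the programs of length at most $m$.

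When the strategy presents a set, extend it by unused reserve strings to a set $X$ of cardinality $n$. At least one string is added, so the sets $X$ are distinct. Search for at most $L$ labels such that every $x\in X$ has $U(p,\langle x,n\rangle)=X$ for one of them. If the search succeeds, give each presented vertex such a label. This is legal, because one program on one input cannot output two different sets.

Since Builder wins, some search never ends, and its set has $ID_L(X)>m$. Given $\langle x,n\rangle$ with $x\in X$, this set is determined by $a,m,L$ and its position among the at most $2^a$ generated sets containing $x$.

(b) For $|y|=k$ let $X_y$ consist of $1y$ and the strings $0u$, where $u$ ranges over the first $n-1$ strings. Then $E(X_y)\le k+O(1)$. These $2^k$ sets share a member, so one of them has $ID_L(X_y)\ge E(X_y)\ge k$. □

**Claim 2.6.** *Part (ii) holds.*

*Proof.* Builder will force the growth seen in Example 2.2 against every Labeler. The difficulty is that he may keep changing which combinations of labels he uses. She therefore plays on many time scales at once, and on one of them he must repeat himself. Put
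$$B=L+1,\qquad S=2B^2L\sigma,\qquad m=\lfloor k+\Delta-\log(2^{28}LS^2)\rfloor.$$
If $m<k$ then $\Delta=O(\log\sigma)$, and Claim 2.5(b) suffices. Otherwise $k\le m\le\sigma-1$, since $\Delta\le\log n$. Put
$$q=2^{m+1}-1,\qquad d=m-k+7+\lceil\log L\rceil,\qquad n_0=1200\,S\,66^L\,2^{G(d)}.$$
Then $0\le d\le\Delta-\log(2^{20}S^2)$, and Claim 2.3 gives $2^{G(d)}\le n(2^{20}S^2)^{-L}$. Since $8400\cdot66<2^{20}$, we have
$$7Sn_0\le n,\qquad 2^{k+d}\ge64qL. \tag{2.3}$$

Let $\mathcal T$ be the family of sets of at most $L$ labels, so $|\mathcal T|\le(q+1)^L\le2^{L\sigma}$. Let $T_t\in\mathcal T$ be the set of labels used in round $t$. A sequence in $\mathcal T$ *covers* a function $w:\mathcal T\to\{0,1,2,\dots\}$ if every $T$ occurs in it at least $w(T)$ times. We write $w(F)=\sum_{T\in F}w(T)$.

The play has $2^{k+2}B^S$ rounds. For $0\le s\le S$ divide it into $B^s$ equal consecutive intervals, said to have depth $s$. An interval of depth $s<S$ is a *window*. Its $B$ subintervals of depth $s+1$ are its *blocks*, numbered $0,\dots,L$. Every round lies in exactly $S$ windows.

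**Subclaim 2.7.** *For every sequence $(T_t)$ indexed by all the rounds there are a window, with blocks of length $M$ say, and a function $w$ with $w(\mathcal T)\ge M/2$ that is covered by each of its blocks.*

*Proof.* Let $H_s$ be the average entropy, in nats, of the empirical distributions of the intervals of depth $s$. Since $H_0\le L\sigma$ and $H_S\ge0$, some $s$ has $H_s-H_{s+1}\le L\sigma/S$.

For a window with block distributions $\nu_0,\dots,\nu_L$ and mean $\bar\nu$,
$$H(\bar\nu)-\frac1B\sum_iH(\nu_i)=\frac1B\sum_i\mathrm{KL}(\nu_i\|\bar\nu).$$
So some window has $\sum_i\mathrm{KL}(\nu_i\|\bar\nu)\le1/(2B)$. Put $\tau_i=\sum_T\max\{0,\bar\nu(T)-\nu_i(T)\}$. Pinsker's inequality states that $\tau_i^2\le\mathrm{KL}(\nu_i\|\bar\nu)/2$, so Cauchy–Schwarz gives $\sum_i\tau_i\le1/2$. Hence
$$\sum_T\min_i\nu_i(T)\ge1-\sum_i\tau_i\ge1/2.$$
Take $w(T)=M\min_i\nu_i(T)$. □

**Subclaim 2.8.** *Let $Z_v$, $v\in A$, be independent binomial variables with means at least $\mu>0$. With probability at least $1-\exp(-\mu|A|/300)$, at least $\min\{1,\mu\}|A|/66$ of them satisfy $Z_v\ge\max\{1,\mu\}/32$.*

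*Proof.* Suppose $\mu\ge32$. By (1.1), the probability that half or more of them are below $\mu/2$ is at most $2^{|A|}e^{-\mu|A|/16}\le e^{-\mu|A|/32}$.

Suppose $\mu<32$. Then $\Pr[Z_v\ge1]\ge1-e^{-\mu}\ge\mu/(1+\mu)\ge\mu/33$. By (1.1), the probability that fewer than $\mu|A|/66$ of them are positive is at most $e^{-\mu|A|/264}$. □

Each window, with blocks of length $M$, gets a private set $V$ of $n_0M/2^{k+2}$ vertices, which are presented only during that window. The total number of vertices is $N=Sn_0B^{S-1}$. Put $b=6\cdot2^{k+2}+\lceil\log(8N)\rceil$.

Fix a window. For $v\in V$ let $O_i(v)$ be the set of labels that $v$ holds at the start of block $i$, and let $O_{L+1}(v)$ be the set it holds at the end of the window. Define
$$F_i(v)=\{T\in\mathcal T:|T\cap O_i(v)|\ge i\},$$
$$V_i(w)=\{v\in V:w(F_i(v))\ge\varepsilon_iM/2\},\qquad \pi_i=\prod_{j<i}\frac{\min\{1,2^k\varepsilon_j\}}{66}.$$
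Builder does not know in advance which $w$ Subclaim 2.7 will supply. The next subclaim handles all $w$ at once.

**Subclaim 2.9.** *At the start of block $i$, $0\le i\le L$, Builder can choose sets $Y_t\subseteq V$ for the rounds $t$ of that block with these properties.*

(a) *Every $Y_t$ has fewer than $7n_0$ vertices, and every vertex lies in fewer than $b$ of the $Y_t$.*

(b) *Suppose $Y_t$ is the part of $V$ presented in round $t$, and Labeler answers throughout the block. Then for every $w$ covered by the block,*
$$|V_i(w)|\ge\pi_i|V|\quad\Longrightarrow\quad|V_{i+1}(w)|\ge\pi_{i+1}|V|.$$

*Proof.* Put each $v$ in each $Y_t$ independently with probability $2^{k+2}/M$. Then $|Y_t|$ has mean $n_0$, and the number of sets containing $v$ has mean $2^{k+2}$. Also $\log(8M)\le k+5+S\log B\le n_0$. By (1.1), property (a) fails with probability at most $1/8+1/8$.

The families $F_i(v)$ are already determined. Fix any sequence $(T_t)\in\mathcal T^M$ and any $w$ that it covers with $|V_i(w)|\ge\pi_i|V|$. There are at most $(2|\mathcal T|)^M\le e^{(S-1)M}$ such pairs.

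For $v\in V_i(w)$ call a label $c$ *light* for $v$ if
$$w(\{T\in F_i(v):c\in T\})<\frac{\varepsilon_iM}{4q}.$$
Call round $t$ *useful* for $v$ if $T_t\in F_i(v)$ and $T_t$ contains no label that is light for $v$. The members of $F_i(v)$ that contain a light label have total weight at most $\varepsilon_iM/4$. Since the sequence covers $w$, at least $\varepsilon_iM/4$ rounds are useful for $v$.

Let $Z_v$ count the useful rounds $t$ with $v\in Y_t$. For the fixed pair these are independent binomial variables with means at least $\mu=2^k\varepsilon_i$. By (2.2), $\varepsilon_i\pi_i\ge\varepsilon_L\pi_L=66^{-L}2^{-G(d)}$. So the conclusion of Subclaim 2.8 for $A=V_i(w)$ fails with probability at most
$$\exp(-\varepsilon_i\pi_in_0M/1200)\le e^{-SM}.$$
The sum over all pairs is at most $e^{-M}<1/2$. Hence some choice of the $Y_t$ satisfies (a) and this conclusion for every pair. Builder takes such a choice.

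Now let $(T_t)$ be Labeler's actual sequence, and let $w$ satisfy the hypotheses of (b). At least $\pi_{i+1}|V|$ vertices $v$ have $Z_v\ge\max\{1,2^k\varepsilon_i\}/32$. In its useful rounds such a vertex receives $Z_v$ distinct labels, none of them light and none in $O_i(v)$. Any $T\in F_i(v)$ containing one of them belongs to $F_{i+1}(v)$, and no $T$ contains more than $L$ of them. By (2.1) and (2.3),
$$w(F_{i+1}(v))\ge\frac{Z_v}{L}\cdot\frac{\varepsilon_iM}{4q}\ge\frac{2^{k+d}}{128qL}\,\varepsilon_{i+1}M\ge\frac{\varepsilon_{i+1}M}{2}.$$
Thus $v\in V_{i+1}(w)$. □

In round $t$ Builder presents the union of the sets $Y_t$ of the $S$ windows containing $t$. By (2.3) it has at most $n-1$ vertices. Each vertex is presented at most $Bb\le2^a$ times, where $a=\lceil\log(Bb)\rceil$.

Suppose Labeler answers every round. Take the window and the function $w$ of Subclaim 2.7. Since $F_0(v)=\mathcal T$, we have $V_0(w)=V$. Applying Subclaim 2.9 to blocks $0,\dots,L$ gives $V_{L+1}(w)\ne\varnothing$. This is impossible, because no $T$ has $L+1$ labels and so every $F_{L+1}(v)$ is empty.

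Hence Builder wins $\Gamma(N,2^a,n-1,q)$. Here $\log N=O(\sigma^5)$, $a=k+O(\log\sigma)$ and $m=k+\Delta-O(\log\sigma)$. Claim 2.5(a) completes the proof of the claim and of the theorem. □

**Corollary 2.10.** *For every $k$, the excess in Theorem 2.1 for one, two and three programs is*
$$\Delta_1=\log n,\qquad\Delta_2=\frac{\log n}3,\qquad\Delta_3=\max\Big\{\frac{\log n}7,\frac{\log n-k}6\Big\}.$$
*If $k\ge(\log n)/4$ then $\Delta_L=(\log n)/(2^L-1)$. For every $k$,*
$$\frac{2\log n}{L(L+1)}-k\le\Delta_L\le\frac{2\log n}{L(L+1)}.$$

*Proof.* The first values are read off (1.3). Let $k\ge(\log n)/4$ and $d=(\log n)/(2^L-1)$. Then $(2^i-1)d\le k$ for $i\le L-2$. So $g_i=(2^i-1)d$ for $i<L$, and $G(d)=\log n$. If $k=0$ then $g_i=id$ and $G(d)=L(L+1)d/2$. Passing from $0$ to $k$ lowers each term of (1.3) by at most $k$. □

**Corollary 2.11.** *Let $n\to\infty$ and $L\le\log n$. If $(\log n)/4\le k\le(\log n)^{O(1)}$, then the excess $\Delta$ is $O(\log\sigma)$ exactly when*
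$$L\ge\log\log n-\log\log\log n-O(1).$$
*If $k=O(\log\log n)$, this happens exactly when $L=\Omega\big(\sqrt{\log n/\log\log n}\big)$.*

Here the constants may depend on those in the hypotheses. Both statements follow from Corollary 2.10, since $\log\sigma=\Theta(\log\log n)$.

## III. Long Strings and Explicit Families

The dependence on $\ell$ in Theorem 2.1(i) cannot be removed when $L\ge2$.

**Theorem 3.1.**

(i) *Every multiset $X$ of $n$ strings satisfies $ID_L(X)\le E(X)+(\log n)/L+2\log L+O(1)$.*

(ii) *There is a set $X$ of $n$ strings with $E(X)\le k+O(\log\sigma)$ and $ID_L(X)\ge k+(\log n)/L-O(\log\sigma)$.*

**Proof.** (i) Let $k=E(X)$, and enumerate all multisets of cardinality $n$ with $E\le k$. Use as labels the strings of length $k+1+\lceil(\log n)/L\rceil$. A string holds fewer than $2^{k+1}$ labels, so it holds all of $L$ independent random labels with probability less than $1/n$. Hence Labeler always has a legal answer, and he takes the first one. A program consists of a self-delimiting description of $L$ and a label, whose length determines $k$. It decodes as in Claim 2.4.

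(ii) Put $m=k+\lfloor(\log n)/L-\log(32L\sigma)\rfloor$. If $m<k$, use Claim 2.5(b). Otherwise put
$$q=2^{m+1}-1,\quad a=k+\lceil\log(L+1)\rceil,\quad\gamma=\frac{2^k}{4q},\quad\eta=\frac{L\sigma}{n-1}.$$
Then $\gamma\le1/4$ and $\gamma^L\ge4L\sigma/n\ge2\eta$. With $\mathcal T$ as before, $|\mathcal T|\le2^{L\sigma}$. By Claim 2.5(a) it suffices that Builder wins $\Gamma(N,2^a,n-1,q)$ for some $N$. Suppose she does not, and fix a winning strategy of Labeler for each $N$.

The *type* of a vertex is the set of labels it holds. Call a family of types *abundant* if, for every $Q$, some play against one of these strategies reaches a position with at least $Q$ vertices of each type in the family. The family $\{\varnothing\}$ is abundant. Extend it to a maximal abundant family $\mathcal O$, and put
$$\mathcal O'=\{O\in\mathcal O:|O|<2^a\},\qquad\mathrm{Ext}(O)=\{c\notin O:O\cup\{c\}\in\mathcal O\}.$$

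We first show that for any $O_1,\dots,O_{n-1}\in\mathcal O'$, some $T\in\mathcal T$ meets every $\mathrm{Ext}(O_j)$. Start from a position with $nQq^n$ vertices of each type in $\mathcal O$. Present $Qq^n$ disjoint sets whose $j$th vertices have type $O_j$. Some answer $(c_1,\dots,c_{n-1})$ occurs at least $Q$ times, and at least $Q$ vertices of each old type remain. One answer serves for infinitely many $Q$. By maximality every $O_j\cup\{c_j\}$ lies in $\mathcal O$, so $T=\{c_1,\dots,c_{n-1}\}$ works.

Consequently there is no distribution on $\mathcal O'$ under which every $T$ misses $\mathrm{Ext}(O)$ with probability at least $\eta$. For $n-1$ independent samples from it, some $T$ would meet all their sets $\mathrm{Ext}(O)$ with probability at most $2^{L\sigma}(1-\eta)^{n-1}<1$. By the minimax theorem there is a distribution $\nu$ on $\mathcal T$ with
$$\nu\{T:T\cap\mathrm{Ext}(O)=\varnothing\}<\eta\qquad\text{for all }O\in\mathcal O'. \tag{3.1}$$

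We now construct $P_0,\dots,P_L\in\mathcal O$ such that $|P_i|\le i2^k$ and $F_i=\{T:|T\cap P_i|\ge i\}$ has $\nu(F_i)\ge\gamma^i$. Take $P_0=\varnothing$. Given $P_i$ with $i<L$, start from $O=P_i$, and let $u(O)$ be the mass of those $T\in F_i$ that meet $O\setminus P_i$.

Suppose $u(O)<\gamma^{i+1}$. By (3.1), the $T\in F_i$ that miss $O\setminus P_i$ and meet $\mathrm{Ext}(O)$ have mass at least $\gamma^i-\gamma^{i+1}-\eta\ge\gamma^i/4$. So adding a suitable $c\in\mathrm{Ext}(O)$ to $O$ raises $u(O)$ by at least $\gamma^i/(4q)=2^{-k}\gamma^{i+1}$. After at most $2^k$ such steps $u(O)\ge\gamma^{i+1}$, and we set $P_{i+1}=O$. All these sets have at most $L2^k<2^a$ labels, so (3.1) applies throughout.

Every $T\in F_L$ is contained in $P_L$ and therefore misses $\mathrm{Ext}(P_L)$. Since $\nu(F_L)\ge\gamma^L>\eta$, this contradicts (3.1). □

The lower bound in [17] comes from an explicit finite family in which every string lies in few sets. For two programs and $n\le4^k$, such a family cannot exhibit the excess $(\log n)/3$.

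**Theorem 3.2.** *Let $n\le4^k$, and let $\mathcal F$ be a finite family of $n$-element sets of strings in which every string lies in at most $2^k$ sets. Then every $X\in\mathcal F$ satisfies $ID_2(X)\le k+2C(\mathcal F|n)+O(1)$.*

**Proof.** Put $D=2^k$ and $q=64D$. Give each set two independent uniform labels out of $q$. For $s\ge1$ and any $s+1$ sets with a common member, let $A$ be the event that their labels take at most $s$ values. Then
$$\Pr[A]\le\binom qs(s/q)^{2s+2}\le e^s(s/q)^{s+2}.$$
Put $x_A=2^{s+1}\Pr[A]$. A given set is involved in at most $n\binom Ds\le D^2(eD/s)^s$ events with parameter $s$. So the sum of $x_A$ over all events involving it is at most
$$2^{-11}\sum_{s\ge1}s^2(e^2/32)^s<1/4.$$

The Lovász local lemma [1, Lemma 5.1.1] states that all the events can be avoided if $\Pr[A]\le x_A\prod_{A'}(1-x_{A'})$ for each $A$, where $A'$ ranges over the other events sharing a set with $A$. The product is at least $(3/4)^{s+1}\ge2^{-s-1}$, so the condition holds.

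Take the first labeling that avoids all the events. By Hall's theorem, for each string $x$ the sets containing $x$ can select distinct labels from their pairs. Take the first such selection. A program consists of a self-delimiting description of $\mathcal F$ given $n$ and a label of $k+6$ bits. On input $\langle x,n\rangle$ it outputs the set that selected this label at $x$. The two labels of $X$ give the two programs. □
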